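\documentclass{amsproc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof That Ciupan's Common Value Auctions Are Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ciupan constructed four efficient auctions for buyers with common values and multidimensional signals. In his model each buyer wants one good, there are at least as many buyers as goods, and valuations are nonnegative and separable. A buyer's signal moves every rival's valuation by a fixed multiple, less than one, of its effect on the buyer's own. We show that the four auctions share one payment rule: a Vickrey--Clarke--Groves payment in which each rival's valuation is replaced by the value at which that rival would tie with the paying buyer. Efficiency then follows from a single identity, with no case analysis. The same identity applies when the designer does not know the valuation functions, provided that the buyers do and the multiples are positive.
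\end{abstract}

\maketitle

\section{Introduction}

Let $N$ be a set of $n$ buyers and $M$ a set of $m\leq n$ goods. For each good $K$, buyer $i$ privately observes a signal $s_{iK}\in\mathbb R$, and values $K$ at
\begin{equation}\label{val}
v_{iK}=w_i(s_{iK})+\sum_{j\neq i}f_j(s_{jK}),
\end{equation}
where $w_i,f_i:\mathbb R\to\mathbb R$. A set of goods is worth as much as its best element, the empty set is worth zero, and utility is valuation minus payment. We assume that for each buyer $i$
\begin{equation}\label{prop}
\text{there is a number }\theta_i<1\text{ such that }f_i-\theta_iw_i\text{ is constant.}
\end{equation}
We also assume, as in \cite[(4.5)]{ciupan}, that the valuations at the true signals are nonnegative. No such restriction is placed on bids.

This covers all the valuations for which Ciupan \cite{ciupan} constructs auctions. He takes $w_i$ strictly increasing and $w_i'>f_i'$, and he requires either that both functions be affine or that $w_i=c_if_i+d_i$ for constants $c_i,d_i$. Put $\theta_i=f_i'/w_i'$ in the first case and $\theta_i=1/c_i$ in the second. Then $f_i-\theta_iw_i$ is constant, and $\theta_i<1$ because $(1-\theta_i)w_i'=w_i'-f_i'>0$.

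\emph{Example.} Three families compete for two houses. Each family inspects both, and counts its own inspection twice as heavily as another family's. Here $w_i(x)=2x$, $f_i(x)=x$ and $\theta_i=\frac12$.

An \emph{assignment} is an injective map $a:M\to N$, giving good $K$ to buyer $a(K)$. For any array $z=(z_{iK})$, write
\[
W_z(a)=\sum_{K\in M}z_{a(K)K},
\]
and let $z_i(a)$ be $z_{iK}$ if $a$ gives good $K$ to buyer $i$, and zero if it gives her nothing. The \emph{welfare} of an allocation is the sum of the buyers' valuations, so an assignment has welfare $W_v(a)$. A best assignment is also best among all allocations. Indeed, in any allocation, let each buyer who has goods keep a favorite one, and pass the remaining goods to distinct empty-handed buyers. This is possible since $n\geq m$, and no buyer's valuation falls.

A strategy turns a buyer's own signals into a bid. Following \cite{ciupan}, we use \emph{Nash Equilibrium} in the ex post sense: whatever the true signals, no buyer can gain by changing her bid while the others follow their strategies. An auction is \emph{efficient} if it has a Nash Equilibrium whose outcome always maximizes welfare.

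Ciupan's main result is that truthful bidding is an efficient equilibrium of his auction for $n>m$ \cite[Theorem 4.9]{ciupan}. His proof distinguishes cases according to what a buyer wins with and without a deviation, and compares the zeros of auxiliary monotone functions. He treats $n=m$ by a different payment and a different calculation \cite[Theorem 4.6]{ciupan}. For $w_i=c_if_i+d_i$ with $c_i>1$ and $f_i$ bijective, he then extends both auctions to a designer who does not know the valuation functions \cite[Theorems 5.4 and 5.5]{ciupan}. That step uses matrix computations, a fictitious signal for each deviation, and separate arguments for two buyers.

We prove all four theorems, for the same auctions, from identity \eqref{key} below. Sections 2 and 3 describe the earlier ideas on which we draw. Section 4 treats the informed designer and Section 5 the uninformed one. The proofs use no outside results.

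\section{Private values}

Suppose that every $f_i$ is zero. The mechanism of Vickrey, Clarke and Groves \cite{vickrey,clarke,groves} selects an assignment $a$ of greatest reported welfare. It charges buyer $i$ an amount fixed by her rivals' bids, minus their total reported valuation of $a$. If they are truthful, her utility is the welfare of $a$ plus a term she cannot influence, so she does best by letting the designer maximize true welfare.

With common values this argument breaks at one point: buyer $i$'s report changes the valuations that the designer computes for her rivals.

\section{Common values with one signal per buyer}

For a single good, Maskin \cite{maskin} and Dasgupta and Maskin \cite{dm} overcome this by charging the winner the valuation she would have if her signal were lowered until she tied with a rival. Perry and Reny \cite{pr} use pairwise comparisons of this kind to sell identical units. Under \eqref{prop} the tie is easy to locate. A change in buyer $i$'s signal that adds $t$ to her valuation $v_i$ adds $\theta_it$ to a rival's valuation $v_j$, so the two can only meet at the value
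\[
\frac{v_j-\theta_iv_i}{1-\theta_i}.
\]

With multidimensional signals, efficiency is generically impossible, as Jehiel and Moldovanu \cite{jm} show. The closest general theory for the exceptional cases is that of Jehiel, Meyer-ter-Vehn and Moldovanu \cite{jmm}, who study ex post implementation through potentials. In their terms, our proof exhibits welfare as a cardinal potential, and that principle is theirs.

For an informed designer, one can also reach an efficient mechanism by standard means. One applies weighted Groves payments to the terms $w_i(s_{iK})$ and charges separately for the rest of \eqref{val}; see \cite{jmm,effgk} for such uses of separability. It then remains to normalize the payments, to relate them to Ciupan's, and to handle a designer who is not given the decomposition \eqref{val}. Our contribution is to work with the tie values instead. They depend only on the valuations and on $\theta_i$, so one formula serves all these purposes.

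\section{Common values with one signal per buyer and good}

In this section the designer knows the valuation functions. Let $R_i$ be the set of assignments that give buyer $i$ as few goods as possible. Thus $R_i$ consists of the assignments that exclude her if $n>m$, and of all assignments if $n=m$. The auction runs as follows.

\begin{enumerate}
\item \emph{Bidding.} Each buyer reports a signal for each good. The designer substitutes the reports into \eqref{val} and obtains apparent valuations $z_{jK}$.

\item \emph{Allocation.} The designer selects an assignment $a$ maximizing $W_z$. Ties may be broken in any way, including at random.

\item \emph{Payment.} For buyer $i$, define the \emph{tie values} and their total over her rivals by
\begin{equation}\label{tie}
q^i_{jK}=\frac{z_{jK}-\theta_iz_{iK}}{1-\theta_i},
\qquad
Q_i(a)=\sum_{K:\,a(K)\neq i}q^i_{a(K)K}.
\end{equation}
She pays
\begin{equation}\label{pay}
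p_i(a)=\max_{b\in R_i}Q_i(b)-Q_i(a).
\end{equation}
\end{enumerate}

\begin{lemma}\label{lem}
The function $Q_i$ does not depend on buyer $i$'s bid. Moreover, for every array $z$ and every assignment $a$,
\begin{equation}\label{key}
z_i(a)+Q_i(a)=\frac{W_z(a)-\theta_i\sum_{K\in M}z_{iK}}{1-\theta_i}.
\end{equation}
\end{lemma}

\begin{proof}
For $j\neq i$, buyer $i$'s report $t$ on good $K$ enters $z_{jK}-\theta_iz_{iK}$ only through $f_i(t)-\theta_iw_i(t)$, which is constant. This proves the first claim. Since $q^i_{iK}=z_{iK}$, both sides of \eqref{key} equal $\sum_{K\in M}q^i_{a(K)K}$.
\end{proof}

\begin{theorem}\label{main}
Under the assumptions of Section 1, truthful bidding is a Nash Equilibrium of this auction. It maximizes welfare and gives every buyer nonnegative utility.
\end{theorem}

\begin{proof}
Suppose that all buyers other than $i$ are truthful. Whatever she bids, $Q_i$ is the same as when she is truthful too, in which case $z=v$. So if her bid leads to the assignment $a$, then by \eqref{key} her utility is
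\begin{equation}\label{util}
v_i(a)-p_i(a)=\frac{W_v(a)}{1-\theta_i}+C,
\end{equation}
where $C$ depends neither on $a$ nor on her bid. A truthful bid makes the designer maximize $W_v$. Since $\theta_i<1$, it therefore maximizes \eqref{util} over all assignments, and is a best response. Finally, if $b$ maximizes $Q_i$ on $R_i$, then $p_i(b)=0$, so the maximum of \eqref{util} is at least $v_i(b)\geq0$.
\end{proof}

This completes the proof of efficiency. The auctions in \cite[Section 4]{ciupan} have the bidding and allocation rules above, so to obtain Theorems 4.6 and 4.9 of that paper we need only recognize their payments as \eqref{pay}.

\subsection{As many buyers as goods}\label{equal}

The payment in \cite[(4.7)--(4.8)]{ciupan} is $\max_bP_i(b)-P_i(a)$, where $b$ ranges over all assignments and
\[
P_i(a)=\frac{w_i'(0)}{w_i'(0)-f_i'(0)}\,W_z(a)-z_i(a)+(\text{a term independent of }a).
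\]
The fraction equals $1/(1-\theta_i)$. By \eqref{key}, $P_i(a)-Q_i(a)$ is independent of $a$, so this payment is $p_i(a)$.

\subsection{More buyers than goods}\label{more}

Here Ciupan takes $w_i$ and $f_i$ affine, with $w_i'>0$, and lets $b$ maximize $W_z$ on $R_i$. If the selected assignment $a$ gives buyer $i$ nothing, she pays nothing. If it gives her $K$, her report on $K$ is varied until $a$ and $b$ have equal apparent welfare, and she pays the resulting value of $z_{iK}$ \cite[(4.14)--(4.15)]{ciupan}.

Since $z_i$ vanishes on $R_i$, identity \eqref{key} shows that $b$ also maximizes $Q_i$ on $R_i$, and that
\[
W_z(a)-W_z(b)=(1-\theta_i)\bigl(z_i(a)-p_i(a)\bigr).
\]
If buyer $i$ gets nothing, then $a\in R_i$, so the left side is zero and $p_i(a)=0$. If she gets $K$, varying her report moves $z_{iK}$ through all real numbers and leaves $Q_i$ fixed. The left side then vanishes exactly when $z_{iK}=p_i(a)$. So this payment is also \eqref{pay}.

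\medskip

To illustrate, return to the Example, with houses $A$ and $B$. Let $(s_{2A},s_{2B})=(2,1)$, $(s_{3A},s_{3B})=(1,3)$ and $s_{1A},s_{1B}\geq0$. If families 2 and 3 are truthful, then whatever family 1 reports,
\[
q^1_{2A}=7,\qquad q^1_{2B}=6,\qquad q^1_{3A}=5,\qquad q^1_{3B}=10.
\]
Family 1 faces the Vickrey prices for these four numbers, namely $7$ for $A$ and $10$ for $B$. Its utility is $2(s_{1A}-2)$ from $A$ and $2(s_{1B}-3)$ from $B$. In each case this is twice the welfare gained over the best assignment that excludes family 1, in agreement with \eqref{util}.

\section{Common values with an uninformed auction designer}

Now let $n\geq2$, let the signals range over $\mathbb R$, and assume that
\begin{equation}\label{cd}
w_i=c_if_i+d_i\quad\text{with }c_i>1\text{ and }f_i\text{ nonconstant, for all }i\in N.
\end{equation}
Thus $\theta_i=1/c_i$. The buyers know all the valuation functions and the designer knows none. As in \cite{ciupan}, we use linear versions of the contingent bids of \cite{dm}. Buyer $j$'s bid for good $K$ is an equation
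\begin{equation}\label{bid}
z_{jK}=x^K_{jj}+\sum_{l\neq j}x^K_{jl}\,z_{lK},
\end{equation}
whose coefficients she chooses. We call the $x^K_{jl}$ with $l\neq j$ its \emph{slopes}. The bid is \emph{truthful} if, given her own signal, the valuations \eqref{val} satisfy it for all values of the other signals.

A change in $s_{iK}$ moves the vector of valuations of $K$ by a multiple of $(1,\dots,c_i,\dots,1)$, with $c_i$ in position $i$. For $i\neq j$, a nonzero move of this kind preserves \eqref{bid} exactly when
\begin{equation}\label{slope}
c_ix^K_{ji}+\sum_{l\neq i,j}x^K_{jl}=1.
\end{equation}
The next lemma solves these equations, which are also the subject of \cite[Lemmas 5.1 and 5.2]{ciupan}.

\begin{lemma}\label{slopes}
Fix $j$, $K$ and any numbers $c_i>1$. The equations \eqref{slope}, for $i\neq j$, have exactly one solution. Its slopes are positive and their sum is less than $1$.
\end{lemma}

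\begin{proof}
With $r=1-\sum_{l\neq j}x^K_{jl}$, the equations say that $x^K_{ji}=r/(c_i-1)$. These values agree with the definition of $r$ exactly when $r=\bigl(1+\sum_{l\neq j}(c_l-1)^{-1}\bigr)^{-1}$, which lies in $(0,1)$.
\end{proof}

Hence buyer $j$ has exactly one truthful bid for $K$. It has these slopes and the constant term $v_{jK}-\sum_{l\neq j}x^K_{jl}v_{lK}$, which by \eqref{slope} depends on no signal but her own. The auction runs as follows.

\begin{enumerate}
\item \emph{Bidding.} Each buyer submits an equation \eqref{bid} for each good. The bids are \emph{consistent} if there are numbers $c_1',\dots,c_n'>1$ such that \eqref{slope} holds, with $c_i'$ in place of $c_i$, for all $K$ and all $i\neq j$.

\item \emph{Allocation.} If the bids are inconsistent, nothing is allocated or paid. Otherwise the designer solves the equations for $z$ and selects an assignment $a$ maximizing $W_z$.

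\item \emph{Payment.} Buyer $i$ pays according to \eqref{tie} and \eqref{pay}, with $1/c_i'$ in place of $\theta_i$.
\end{enumerate}

We first check that these rules are well defined. The use of small slopes to obtain a unique fixed point comes from \cite{dm}; see Ito and Parkes \cite{ip} for linear bids.

\begin{lemma}\label{line}
Consistent bids determine $z$ uniquely. Moreover, $c_i'$ and the function $Q_i$ are determined by the bids of the buyers other than $i$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{slopes} to the numbers $c_i'$. Since $x^K_{ji}>0$, the bid of any rival $j$ determines $c_i'$ through \eqref{slope}. For each $K$, the right sides of \eqref{bid} define a contraction of $\mathbb R^n$ in the maximum norm, so the $n$ equations have exactly one solution.

For the same reason, the $n-1$ equations of buyer $i$'s rivals have exactly one solution for each prescribed value of $z_{iK}$. By \eqref{slope}, adding a multiple of $(1,\dots,c_i',\dots,1)$ preserves these equations. Their solutions therefore form a line with that direction. Along this line $z_{jK}-z_{iK}/c_i'$ is constant for each $j\neq i$, so the rivals' bids determine $q^i_{jK}$.
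\end{proof}

\begin{theorem}\label{uninformed}
Under the assumptions of Section 1, with $n\geq2$ and \eqref{cd}, truthful bidding is a Nash Equilibrium of this auction. It maximizes welfare and gives every buyer nonnegative utility.
\end{theorem}

\begin{proof}
Truthful bids are consistent, with $c_i'=c_i$ and $z=v$. By Lemma \ref{line}, a deviation by buyer $i$ that keeps the bids consistent leaves $Q_i$ unchanged, so her utility is again \eqref{util}. As in Theorem \ref{main}, truthful bidding maximizes both welfare and \eqref{util}, and the latter maximum is nonnegative. Any other deviation gives her zero.
\end{proof}

This is Ciupan's Auction 3 when $n=m$ and his Auction 4 when $n>m$. His test on the bids \cite[(5.11)]{ciupan} is \eqref{slope} solved for $c_i'$, and his requirement of nonzero slopes is automatic by Lemma \ref{slopes}. The payments agree as follows.

For $n=m$, his function $P_i$ in \cite[(5.13)]{ciupan} has the form treated in Section \ref{equal}, with coefficient $c_i'/(c_i'-1)$. For $n=m=2$ he gives a separate formula \cite[(5.18)]{ciupan}, namely $P_i(a)=c_i'x^K_{jj}/(c_i'-1)$, where $K$ is the good of the other buyer $j$. This is $Q_i(a)$, because $x^K_{ji}=1/c_i'$.

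For $n>m$, he uses the rule of Section \ref{more}, varying the constant term $x^K_{ii}$ instead of a reported signal \cite[(5.23)]{ciupan}. This keeps the bids consistent, leaves $Q_i$ fixed, and moves the solution for $K$ along the whole line in the proof of Lemma \ref{line}. The argument of Section \ref{more} thus applies unchanged. Theorem \ref{uninformed} therefore contains \cite[Theorems 5.4 and 5.5]{ciupan}.

\section{Conclusion}

Ciupan's four efficiency theorems rest on two facts. A buyer cannot influence the values at which her rivals tie with her, and replacing valuations by tie values does not change the ranking of assignments. Theorems \ref{main} and \ref{uninformed} need no differentiability, and no injectivity or surjectivity of the functions $f_i$. We have not revisited the separate necessity results \cite[Lemmas 4.1 and 4.2]{ciupan}.

The hypothesis $n\geq m$ ensures that an assignment uses every good, so that the sum subtracted in \eqref{key} is the same for all assignments. With more goods than buyers this sum would depend on which goods are used, and our argument does not cover that case.

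\begin{thebibliography}{99}

\bibitem{ciupan} A. L. Ciupan, \emph{Efficient auctions with common values}, arXiv:1805.08568 (2018).

\bibitem{clarke} E. H. Clarke, \emph{Multipart pricing of public goods}, Public Choice \textbf{11} (1971), 17--33.

\bibitem{dm} P. Dasgupta and E. Maskin, \emph{Efficient auctions}, Quarterly Journal of Economics \textbf{115} (2000), 341--388.

\bibitem{effgk} A. Eden, M. Feldman, A. Fiat, K. Goldner and A. R. Karlin, \emph{Combinatorial auctions with interdependent valuations: SOS to the rescue}, arXiv:1903.08384 (2019).

\bibitem{groves} T. Groves, \emph{Incentives in teams}, Econometrica \textbf{41} (1973), 617--631.

\bibitem{ip} T. Ito and D. C. Parkes, \emph{Instantiating the contingent bids model of truthful interdependent value auctions}, Proceedings of AAMAS 2006, 1151--1158.

\bibitem{jmm} P. Jehiel, M. Meyer-ter-Vehn and B. Moldovanu, \emph{Ex-post implementation and preference aggregation via potentials}, Economic Theory \textbf{37} (2008), 469--490.

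\bibitem{jm} P. Jehiel and B. Moldovanu, \emph{Efficient design with interdependent valuations}, Econometrica \textbf{69} (2001), 1237--1259.

\bibitem{maskin} E. Maskin, \emph{Auctions and privatization}, in Privatization (H. Siebert, ed.), J.C.B. Mohr, T\"ubingen, 1992, 115--136.

\bibitem{pr} M. Perry and P. J. Reny, \emph{An efficient auction}, Econometrica \textbf{70} (2002), 1199--1212.

\bibitem{vickrey} W. Vickrey, \emph{Counterspeculation, auctions, and competitive sealed tenders}, Journal of Finance \textbf{16} (1961), 8--37.

\end{thebibliography}

\end{document}
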